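# Recovery Thresholds for Group-R2 Priors in High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations the Group-R2 prior needs to recover the regression coefficients when the explained variance is close to one. Although the prior never produces an exact zero, for every design its posterior solves a sparse-group selection problem as the noise vanishes, provided the sample size reaches an explicit threshold. Below the threshold the posterior remains diffuse. Under one standard specification, $k+3$ observations are necessary and sufficient for $k$ generic nonzero coefficients, however many predictors there are. We derive the limiting posterior at the scale of the noise, which gives the shrinkage that a small coefficient retains when its neighbors grow. For Gaussian designs, we prove that the same threshold governs a nonasymptotic oracle inequality for arbitrary coefficient vectors, and that the exponent in this inequality is exact. The results express the benefit of grouping as a number of observations.

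## 1 Introduction

When predictors come in known groups, a prior that uses the groups should allow the coefficients to be learned from fewer observations. The Group-R2 prior of Aguilar et al. (2025) uses them by placing a beta prior on $R^2$ and dividing the implied variance with two layers of Dirichlet weights. It extends the R2D2 prior (Zhang et al., 2022), and Yanchenko et al. (2025) give a related construction. Aguilar et al. (2025) prove consistency for the coefficients when $p\log n=o(n)$, and contraction of the fitted mean when $p>n$. They note that the second result does not imply recovery of the coefficients.

In this work, we ask how many observations the grouping saves when $p>n$. One might expect the answer to be none. The prior has a density, so a vector drawn from it cannot be recovered from fewer than $p$ observations, even without noise. A fixed sparse vector behaves differently, because it lies on a pole of the density. Suppose that it has $k$ nonzero entries in $s$ of the $G$ groups, with $k_g$ of them in group $g$. When the Dirichlet shapes satisfy $c_g\le 1/2$ and $a_G\le p_gc_g$, we show for generic data that the posterior recovers the vector as the noise vanishes if and only if
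$$
n\ \ge\ k+2(G-s)a_G+2\sum_{g:\,k_g>0}(p_g-k_g)c_g+2a_2+1 .
$$
A nonzero coefficient costs one observation, an inactive group costs $2a_G$, and a zero inside an active group costs $2c_g$. The unknown noise level costs $2a_2+1$, where $a_2$ is the second shape of the prior on $R^2$.

This formula is a special case of a result for every design and all hyperparameters. We also obtain the limit of the rescaled posterior. It answers a question left open by Aguilar et al. (2025) in connection with the conditional Lindley paradox (Som et al., 2016). Finally, we show that the threshold persists in growing dimension, with fixed hyperparameters and coefficients that are only approximately sparse.

Previous contraction results for continuous shrinkage priors concern a different regime. Those that allow $p>n$ typically assume $k\log p=o(n)$ and tune the prior to the dimension (Song and Liang, 2023). Strawn et al. (2014) give finite-sample bounds for priors concentrated on approximately sparse vectors. The results for the GIGG prior (Boss et al., 2024) and the Proximal R2 prior (Aguilar et al., 2026) have $p=o(n)$. In compressed sensing, Wu and Verdú (2012) find exact thresholds for signals drawn from a known distribution, and Jalal et al. (2021) study posterior sampling in that setting. Wipf and Rao (2004) relate optimized prior variances to the sparsest solution, and Nagano and Hukushima (2023) study horseshoe-based recovery with methods from statistical mechanics. To our knowledge, no exact recovery threshold was known for the full posterior of an R2 prior, with or without groups.

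## 2 Methods

We define the prior and the price of a support in Section 2.1, and derive the recovery threshold in Section 2.2. Section 2.3 describes the shrinkage that remains above the threshold, and Section 2.4 discusses the hyperparameters. Section 2.5 treats growing dimensions. All proofs are in the Appendix.

### 2.1 The prior and the price of a support

Consider the regression $y=Xb+\varepsilon$ with $\varepsilon\sim\mathrm{Normal}(0,\sigma^2I_n)$ and $n\ge2$. The columns $x_1,\dots,x_p$ are partitioned into $G$ groups of sizes $p_g$. For the coefficient $j=(g,l)$, the Group-R2 prior is
$$
\begin{aligned}
&b_j\mid u\sim\mathrm{Normal}(0,u_j),\qquad u_j=\sigma^2\tau^2\phi_g\varphi_{gl},\\
&\phi\sim\mathrm{Dirichlet}(a_G,\dots,a_G),\qquad \varphi_g\sim\mathrm{Dirichlet}(c_g,\dots,c_g),\\
&R^2=\tau^2/(1+\tau^2)\sim\mathrm{Beta}(a_1,a_2),\qquad \sigma\sim\pi .
\end{aligned}
$$
The variables $\sigma,\tau^2,\phi,\varphi_1,\dots,\varphi_G$ are independent, and the coefficients are independent given $u$. The density $\pi$ is bounded, continuous and positive on $[0,\infty)$, as is the half Student-$t$ density used by Aguilar et al. (2025). The case $G=1$ is the nongrouped R2D2 prior with a normal kernel.

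For a nonempty set $T\subseteq\{1,\dots,p\}$, let $k_g=|T\cap g|$, and let $s$ count the groups with $k_g>0$. We call these groups active. Define
$$
\omega(T)=(G-s)a_G+\sum_{g\text{ active}}(p_g-k_g)c_g,\qquad
N(T)=\operatorname{rank}(X_T)+2\omega(T)+2a_2+1. \tag{1}
$$
The quantity $\omega(T)$ is the total Dirichlet shape of the branches that must be switched off to leave only $T$. We call $N(T)$ the price of $T$.

### 2.2 Recovery threshold

Fix $X$ and $b^\star$ with $\theta=Xb^\star\ne0$, and let
$$
y=\theta+\sigma_\star z,\qquad \sigma_\star\to0 .
$$
The vector $z$ is fixed and lies in no proper subspace spanned by columns of $X$. This holds almost surely for Gaussian noise. We also consider the *known variance* model, in which $\sigma$ is set to $\sigma_\star$. In that model $z$ may be arbitrary.

Call $T$ feasible if $\theta$ lies in the span of $X_T$. Let $N_\star$ be the smallest price of a feasible set, and let $\mathcal M$ be the collection of feasible sets with that price. Write
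$$
\mathcal B=\{b:\ Xb=\theta,\ \operatorname{supp}(b)\subseteq T\text{ for some }T\in\mathcal M\}.
$$

**Theorem 1 (Small-noise limit for every design).** *For any positive hyperparameters, the following statements hold as $\sigma_\star\to0$.*

*(a) If $n<N_\star$, the posterior of $(b,\sigma)$ converges in total variation to a probability distribution with a positive density on $\mathbb R^p\times(0,\infty)$.*

*(b) If $n\ge N_\star$, then $\Pi\{\sigma+\operatorname{dist}(b,\mathcal B)>\epsilon\mid y\}\to0$ for every $\epsilon>0$.*

*In the known variance model, the conclusion of (b) holds for every $n$.*

To interpret $\mathcal M$, suppose that all groups share the same $p_g$ and $c_g$, and that $X_T$ has independent columns. Then
$$
N(T)=(1-2c_g)\,|T|+2(p_gc_g-a_G)\,s+\text{constant}.
$$
For $c_g<1/2$, the posterior therefore selects the exact fits that minimize a sparse-group $\ell_0$ penalty. It favors few active groups when $a_G<p_gc_g$ and many when $a_G>p_gc_g$.

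**Corollary 1 (Exact sample size).** *Suppose that every $\min(n,p)$ columns of $X$ are linearly independent. Fix a nonempty support $S$, let $k_g=|S\cap g|$, and set $d_g=\min(2c_g,1)$. For almost every $b^\star$ with support $S$, the posterior of $b$ concentrates at $b^\star$ as $\sigma_\star\to0$ if and only if $n\ge n_\star$, where*
$$
n_\star=|S|+\sum_{g\text{ active}}(p_g-k_g)d_g+\sum_{g\text{ inactive}}\min\{2a_G,\ 1+(p_g-1)d_g\}+2a_2+1. \tag{2}
$$

### 2.3 Shrinkage properties

We now study the posterior of $h=(b-b^\star)/\sigma_\star$ and $t=\sigma/\sigma_\star$. For a set $T$, let $\Lambda_T$ be the improper prior on $(h,t)$ given by the product of the following factors.

- The coordinates $h_T$ have Lebesgue measure.
- Each $j\notin T$ in an active group has $h_j\sim\mathrm{Normal}(0,v_j)$, where $v_j$ has density $v_j^{c_g-1}$.
- Each inactive group has $h_{gl}\sim\mathrm{Normal}(0,v_{gl})$ with $v_{gl}=V_g\varphi_{gl}$. Here $V_g$ has density $V_g^{a_G-1}$, and $\varphi_g$ has its Dirichlet prior.
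- The scale $t$ has density $t^{2a_2}$. In the known variance model, $t=1$.

For $c_g<1/2$, the second factor is proportional to $|h_j|^{2c_g-1}$.

**Theorem 2 (Limit at the scale of the noise).** *Suppose that $n>N_\star$ or that the variance is known. Assume that no member of $\mathcal M$ contains another, and that each $T\in\mathcal M$ contains $\operatorname{supp}(b^\star)$ and has independent columns. Then there are constants $w_T>0$, not depending on $z$, such that the posterior of $(h,t)$ converges in total variation to the proper distribution proportional to*
$$
t^{-n}\exp\left\{-\frac{\|z-Xh\|^2}{2t^2}\right\}\sum_{T\in\mathcal M}w_T\,\Lambda_T(dh,dt).
$$

The error is thus of order $\sigma_\star$, even when $p>n$. In that case the likelihood is constant in $p-n$ or more directions, and the limit is proper only because of the poles of the prior.

Aguilar et al. (2025, Theorem 1) show that large observations escape shrinkage in the normal means model. They leave open what happens to a small observation in the same group. Theorem 2 gives the answer. Let $\kappa_j=1/(1+\tau^2\phi_g\varphi_{gl})$ be the shrinkage factor, and define
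$$
\bar a_g=\tfrac12\{1+(p_g-1)d_g\},\qquad
m_g(y)=\int_0^1\kappa^{-c_g-1/2}(1-\kappa)^{c_g-1}e^{-\kappa y^2/2}\,d\kappa .
$$

**Corollary 2 (Retained shrinkage).** *Let $X=I$ and let $\sigma=1$ be known. For $j$ in a nonempty set $S$, let $y_j=Mb_j^\star$ with $b^\star_j\neq0$. Hold the other observations fixed and let $M\to\infty$. Call a group active if it meets $S$.*

*(a) In an active group with $c_g\ge1/2$, every $\kappa_j$ tends to zero in posterior probability.*

*For the remaining parts, assume that no $c_g$ equals $1/2$ and that $a_G\ne\bar a_g$ for every inactive group.*

*(b) For $j\notin S$ in an active group with $c_g<1/2$, the posterior of $\kappa_j$ converges to the density*
$$
\kappa^{-c_g-1/2}(1-\kappa)^{c_g-1}e^{-\kappa y_j^2/2}\big/m_g(y_j). \tag{3}
$$

*(c) In an inactive group with $a_G<\bar a_g$, the shrinkage factors converge to their proper posterior under the prior $V_g^{a_G-1}$ on the group variance.*

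*(d) In an inactive group with $a_G>\bar a_g$, every $\kappa_j$ tends to zero if $c_g>1/2$. If $c_g<1/2$, exactly one does. Its index $j$ has probability proportional to $1/m_g(y_j)$, and the other factors follow (3).*

At $y_j=0$, the density (3) is $\mathrm{Beta}(1/2-c_g,c_g)$. The coefficient then contributes $2c_g$ to the posterior mean of the effective model size $m_{\rm eff}=\sum_j(1-\kappa_j)$, which is exactly its price in (2).

Part (d) is a consequence of the within-group normalization. When switching a group off is too expensive, the posterior keeps the group variance large and assigns almost all of it to one null coefficient.

### 2.4 Hyperparameter specification

**Full coupling.** Under the recommended starting point $a_1=Ga_G$ and $c_g=a_G/p_g$, we have $\omega(S)<a_1$. Hence $n_\star<k+2(a_1+a_2)+1$ for $k=|S|$. For $R^2\sim\mathrm{Beta}(1/2,1/2)$ and $k<p$, recovery holds exactly when $n\ge k+3$. No method can identify $b^\star$ with $n\le k$, since any $k$ columns then fit the data.

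**The value of grouping.** Take equal groups, $c_g\le1/2$ and $a_G\le p_gc_g$. Compared with the nongrouped prior having the same shape $c_g$, grouping lowers the threshold by
$$
2(G-s)(p_gc_g-a_G).
$$
The saving is zero under full coupling, in agreement with Proposition 3 of Aguilar et al. (2025). It is never negative, so in this range a misspecified partition cannot raise the threshold.

**Horseshoe marginals.** Full coupling with $c_g=a_2=1/2$ gives horseshoe marginals and $n_\star=p+2$. A logarithmic pole at zero saves no observations.

### 2.5 Posterior concentration in growing dimension

The preceding results keep the design fixed. We now give bounds that are explicit in $n$, $p$ and $\sigma_\star$. Let the rows of $X$ be independent $\mathrm{Normal}(0,\Sigma_x)$ vectors, and let $z\sim\mathrm{Normal}(0,I_n)$ independently. For a constant $A\ge1$, assume that the eigenvalues of $\Sigma_x$ lie in $[1/A,A]$ and that
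$$
\begin{gathered}
a_G\le p_gc_g,\qquad a_1\le Ga_G,\qquad a_G,c_g\le A,\qquad a_1,a_2\ge 1/A,\\
A^{-1}e^{-\sigma^2}\le\pi(\sigma)\le A .
\end{gathered} \tag{4}
$$
The first two inequalities hold under full coupling and in all the Group-R2 specifications simulated by Aguilar et al. (2025). Define
$$
N_T=|T|+2\omega(T)+2a_2+1,\qquad H_T=s\log_+(1/a_G)+\sum_g k_g\log_+(1/c_g).
$$
When $|T|\le n$, we have $N_T=N(T)$ almost surely.

**Theorem 3 (Oracle inequality).** *Assume (4). Let $b^\star\in\mathbb R^p$ be arbitrary and $\sigma_\star>0$. Let $T$ be any nonempty set with $N_T<n$ and*
$$
\eta^2:=\sigma_\star^2+\|b^\star_{T^c}\|^2\le1 .
$$
*For each $x>0$ and $\rho\ge\eta$, with probability at least $1-4e^{-x}$,*
$$
\Pi\big(\sigma^2+\|b-b^\star\|^2>\rho^2\mid y\big)\le\frac{n}{n-N_T}\,e^{H_T+C(n+x)}\Big(\frac{\eta}{\rho}\Big)^{n-N_T},
$$
*where $C$ depends only on $A$.*

There is no upper or lower bound on the entries of $b^\star_T$. If $a_G$ and the $c_g$ are bounded away from zero and $n\ge(1+\delta)N_T$, the posterior error is at most a constant times $\eta$, outside events of exponentially small probability. The constant depends on $\delta$ and on the bounds for the hyperparameters, but not on the dimensions. This is $\ell_2$ instance optimality in probability, in the sense of Cohen et al. (2009), and it allows the sparsity to be proportional to $p$. For example, take $p_g=10$, $c_g=a_2=1/2$ and $a_G=0.1$. If one group in ten is active, then $N_T=0.118\,p+2$.

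The next result shows that both $H_T$ and the exponent $n-N_T$ are exact.

**Theorem 4 (Matching lower bound).** *Assume (4), $a_G,c_g\le1/4$ and $p_gc_g\ge1/A$. Let $b^\star$ have support $S$ of size $k$, with entries $\pm k^{-1/2}$. Let $\sigma_\star\le1$ and $n>N_S$. For each $x>0$, with probability at least $1-3e^{-x}$,*
$$
\Pi\Big(\min_{j\in S}|b_j|\ge\frac1{2\sqrt k}\ \Big|\ y\Big)\le\frac{n}{n-N_S}\,e^{-H_S+C(n\log n+x)}\,\sigma_\star^{-(n-N_S)},
$$
*where $C$ depends only on $A$.*

For $n\ge N_S+1$, Theorems 3 and 4 place the transition to an error below $1/(2\sqrt k)$ at
$$
(n-N_S)\log(1/\sigma_\star)=H_S+O(n\log n).
$$
Consider the specification $a_G=\alpha/G$ and $c_g=\zeta/p_g$ of Aguilar et al. (2025, Theorem 4), with $a_1\le\alpha$ and large $G$ and $p_g$. Then
$$
N_S\le k+2\alpha+2\zeta s+2a_2+1,\qquad H_S=s\log G+\sum_g k_g\log p_g+O(k).
$$
The first $N_S$ observations pay the price of the support. Each further observation supplies $\log(1/\sigma_\star)$ units of information about its location. In particular, recovery is possible with $n\ll k\log p$ when the noise is small.

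## 3 Thresholds for the simulation designs

We evaluate (2) for the high-dimensional designs of Aguilar et al. (2025), omitting the intercept. They use $n=200$, $p=500$, $p_g=10$ and $c_g=a_2=1/2$. Their nongrouped prior has Dirichlet shape $a_G$. The table gives the smallest sample size for recovery.

| Signal | Prior | $a_G=0.1$ | $a_G=0.5$ | $a_G=1$ |
|---|---|---|---|---|
| Distributed (one full group) | Grouped | 22 | 61 | 110 |
| | Nongrouped | 110 | 502 | 502 |
| Concentrated (one per group) | Grouped | 502 | 502 | 502 |
| | Nongrouped | 142 | 502 | 502 |

Their simulations have $R^2\le0.8$, so the comparison is only qualitative. The table nevertheless agrees with their findings that grouping helps distributed signals, helps more at the larger values of $a_G$, and does not help concentrated signals. It attributes the last effect to the choice $c_g=1/2$. With $c_g=0.1$, the grouped threshold for the concentrated signal falls to 142.

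## 4 Discussion

We have shown that the Dirichlet shapes of the Group-R2 prior act as prices measured in observations. The same prices determine the fit selected in the small-noise limit, the shrinkage retained by null coefficients, and the amplification of noise in high dimensions.

The results have limitations. They concern the exact posterior, and we make no claim that a Markov chain can reach it quickly near the threshold. Theorem 2 excludes ties between nested supports. Theorem 3 requires $a_G\le p_gc_g$, and its constants are not optimized, so it is informative mainly when $R^2$ is high. A bound of the same kind for $a_G>p_gc_g$ remains open.

## Appendix A: Proofs

Write $u_0=\sigma^2$, $U_g=\sum_{j\in g}u_j$ and $U=\sum_gU_g$. A change of variables shows that the prior density of $u=(u_0,\dots,u_p)$ with respect to $\prod_{j=0}^p du_j/u_j$ is $\pi(\sqrt{u_0})\,q(u)$, where
$$
q(u)=K\,u_0^{1/2}\Big(\frac{u_0}{u_0+U}\Big)^{a_2}\Big(\frac{U}{u_0+U}\Big)^{a_1}\prod_g\Big\{\Big(\frac{U_g}{U}\Big)^{a_G}\prod_{j\in g}\Big(\frac{u_j}{U_g}\Big)^{c_g}\Big\} \tag{5}
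$$
and
$$
K=\frac{\Gamma(Ga_G)}{2B(a_1,a_2)\Gamma(a_G)^G}\prod_g\frac{\Gamma(p_gc_g)}{\Gamma(c_g)^{p_g}} .
$$
Integrals over $u$ use this reference measure, which is invariant under rescaling any coordinate.

### A.1 Fixed designs

We split the integral according to the ordering of the variances. This is the sector decomposition of Hepp (1966), and the resulting power counting is of the kind used in singular learning theory (Watanabe, 2009). In this subsection, constants may depend on $X$, $\theta$, $z$ and the prior, but not on $u$ or $\sigma_\star$. We take $\sigma_\star$ sufficiently small.

Define
$$
\Sigma_u=u_0I+\sum_{j\ge1}u_jx_jx_j',\qquad Q=y'\Sigma_u^{-1}y,\qquad F(u)=q(u)\det(\Sigma_u)^{-1/2}.
$$
The posterior density of $u$ is $\pi(\sqrt{u_0})F(u)e^{-Q/2}/D$, where $D$ is the normalizing constant. In the known variance model, we fix $u_0=\sigma_\star^2$ and omit $\pi$. We use the ridge identity
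$$
Q=\min_\beta\Big\{\frac{\|y-X\beta\|^2}{u_0}+\sum_{j\ge1}\frac{\beta_j^2}{u_j}\Big\}, \tag{6}
$$
whose minimizer is $\mathbb E(b\mid u,y)$.

**Ordering the variances.** Fix an ordering of $\{0,\dots,p\}$. Let $r_1\ge\dots\ge r_{p+1}$ be the ordered values of $\sqrt{u_j}$, and let $J_i$ contain the first $i$ indices. Let $E_i$ be the span of $X_{J_i}$ if $0\notin J_i$, and $\mathbb R^n$ otherwise. Put $E_0=\{0\}$.

Extend the price to sets containing $0$ by
$$
N(\{0\})=n+2a_1,\qquad N(\{0\}\cup T)=n+2\omega(T).
$$
For $i\le p$, we then have $N(J_i)>1$, and $N(J_i)>n$ whenever $E_i=\mathbb R^n$.

**Lemma 1.** *On each ordering,*
$$
F(u)\asymp r_1^{1-n}\prod_{i=1}^p\Big(\frac{r_i}{r_{i+1}}\Big)^{n-N(J_i)},\qquad
Q\ge c\,\frac{\operatorname{dist}(y,E_{i-1})^2}{r_i^2}\quad(1\le i\le p+1).
$$

*Proof.* Replace each sum in (5) by its largest term, which changes $q$ by a bounded factor. A ratio $(\text{part}/\text{whole})^\alpha$ becomes the product of $(r_{i+1}/r_i)^{2\alpha}$ over those $i$ for which $J_i$ meets the whole but not the part. Also, $u_0^{1/2}=r_1\prod_{i:\,0\notin J_i}(r_{i+1}/r_i)$. Collecting exponents gives
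$$
q(u)\asymp r_1\prod_{i=1}^p(r_{i+1}/r_i)^{N(J_i)-\dim E_i}.
$$

With $r_{p+2}=0$, write $\Sigma_u=\sum_i(r_i^2-r_{i+1}^2)M_i$, where $M_i$ is a fixed positive semidefinite matrix with range $E_i$. Each $M_i$ lies between two positive multiples of the projection onto $E_i$. These subspaces are nested, so
$$
\det(\Sigma_u)^{-1/2}\asymp\prod_{i=1}^{p+1}r_i^{-(\dim E_i-\dim E_{i-1})}=r_1^{-n}\prod_{i=1}^p(r_i/r_{i+1})^{n-\dim E_i}.
$$
This proves the first claim. For a unit vector $w\perp E_{i-1}$, we have $w'\Sigma_uw\le Cr_i^2$ and $Q\ge(w'y)^2/w'\Sigma_uw$, which proves the second. ∎

**An integrable bound.** Choose $\gamma>0$ such that $2\gamma$ is smaller than every nonzero distance between the numbers $1$, $n$ and the finitely many prices.

Let $i_0$ be the first index with $\theta\in E_{i_0}$. Let $i_1$ be the first index with $E_{i_1}=\mathbb R^n$. In the known variance model, let $i_1$ instead be the position of the index $0$, so that $r_{i_1}=\sigma_\star$. In both cases $i_0\le i_1$. Lemma 1 and the assumption on $z$ give
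$$
r_{i_0}^{-2}+\sigma_\star^2\,r_{i_1}^{-2}\le C(1+Q). \tag{7}
$$

Suppose that $N(J_i)\ge L+\gamma$ for $i_0\le i<i_1$. We have $N(J_i)\ge1+\gamma$ for $i<i_0$, and $N(J_i)\ge n+\gamma$ for $i_1\le i\le p$. The product in Lemma 1 telescopes to give
$$
F(u)\le C\,(r_{p+1}/r_1)^{\gamma}\,r_{i_0}^{1-L}\,r_{i_1}^{L-n}. \tag{8}
$$
If $1<L\le n$, we apply (7) and absorb powers of $1+Q$ into $e^{-Q/4}$. This yields
$$
F(u)e^{-Q/2}\le C\sigma_\star^{L-n}\,(r_{p+1}/r_1)^{\gamma}\,r_{i_0}^{1-L}e^{-c/r_{i_0}^2}. \tag{9}
$$
In the coordinates $\log r_{i_0}$ and $\log(r_i/r_{i+1})\ge0$, the right-hand side factorizes and has integral $C\sigma_\star^{L-n}$.

In the known variance model, $r_{i_1}\le\sigma_\star$, so (9) holds for every $L>1$. There we integrate over the $p$ ratios only, and the factor involving $r_{i_0}$ is bounded. The integral is again $O(\sigma_\star^{L-n})$.

#### Proof of Theorem 1

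**Part (a).** For $i_0\le i<i_1$, the set $J_i$ is feasible, so $N(J_i)\ge N_\star\ge n+\gamma$. Thus (9) holds with $L=n$ and gives an integrable bound that does not depend on $\sigma_\star$. By dominated convergence, the posterior density of $u$ converges in $L^1$ to the positive density obtained at $y=\theta$. Given $u$, the posterior of $b$ is a nondegenerate normal distribution that depends continuously on $y$. This proves (a).

**Part (b): the normalizing constant.** Take $T\in\mathcal M$ and $\sigma_\star\le t\le1/2$. Consider the region where $u_j\in[1,2]$ for $j\in T$ and $u_j\in[t^2,2t^2]$ for all other indices, including $0$. There $F\asymp t^{N_\star-n}$ by Lemma 1. Also $Q\le C$, as follows by inserting a solution of $X_T\beta_T=\theta$ into (6). Taking $t=\sigma_\star$ gives
$$
D\ge c\,\sigma_\star^{N_\star-n}. \tag{10}
$$
If the variance is unknown and $n=N_\star$, we add the disjoint regions with $t=2^{-i}$ and obtain $D\ge c\log(1/\sigma_\star)$.

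**Part (b): other supports.** Fix $\epsilon>0$ and let
$$
J^\epsilon(u)=\{0\le j\le p:\ u_j(1+Q)\ge\epsilon\}.
$$
Call $u$ bad if $J^\epsilon(u)$ is contained in no member of $\mathcal M$. For bad $u$, increase $i_0$ if necessary until $J_{i_0}\supseteq J^\epsilon(u)$, and replace $i_1$ by $\max(i_0,i_1)$. If $i_0$ has increased, then $r_{i_0}^2(1+Q)\ge\epsilon$. Hence (7) still holds, with a constant depending on $\epsilon$.

For $i_0\le i<i_1$, the set $J_i$ is now feasible but not in $\mathcal M$, so $N(J_i)\ge N_\star+2\gamma$. We apply (9) with $L=\min(n,N_\star+\gamma)$, or with $L=N_\star+\gamma$ in the known variance model. Summing over the orderings and the possible values of $i_0$ and $i_1$, the bad set has unnormalized mass $O(\sigma_\star^{L-n})=o(D)$.

**Part (b): the coefficients.** Conditioning does not increase Gaussian variances, so (6) implies
$$
\mathbb E(b_j^2\mid u,y)\le u_j(1+Q),\qquad \mathbb E(\|y-Xb\|^2\mid u,y)\le u_0(n+Q).
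$$
If $u$ is not bad, then $\sigma^2<\epsilon$, and some $T\in\mathcal M$ satisfies
$$
\mathbb E(\|b_{T^c}\|^2+\|y-Xb\|^2\mid u,y)\le(p+n)\epsilon .
$$
Finally, $\operatorname{dist}(b,\mathcal B)\le C(\|b_{T^c}\|+\|Xb-\theta\|)$, because the linear system $b_{T^c}=0$, $Xb=\theta$ is consistent. Markov's inequality completes the proof, letting first $\sigma_\star\to0$ and then $\epsilon\to0$. ∎

#### Proof of Corollary 1

If $N(T)\le n$, then $\operatorname{rank}(X_T)<n$, so $|T|<n$ and the columns of $X_T$ are independent. If such a set does not contain $S$, some $x_j$ with $j\in S$ lies outside its span. It is then feasible only for $b^\star_S$ in a proper subspace. We exclude these finitely many subspaces.

It follows that $N_\star\le n$ exactly when
$$
\min_{T\supseteq S}\{|T|+2\omega(T)\}+2a_2+1\le n,
$$
and that $\mathcal B=\{b^\star\}$ in this case. The minimization separates over groups. In a group meeting $T$, a null coordinate costs $1$ if included and $2c_g$ otherwise. A group disjoint from $S$ either stays inactive at cost $2a_G$, or contains a member of $T$ and has minimal cost $1+(p_g-1)d_g$. This gives (2), and Theorem 1 applies. ∎

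#### Proof of Theorem 2

Orderings in which no $J_i$ belongs to $\mathcal M$ have mass $O(\sigma_\star^{N_\star+\gamma-n})$ by (9). They are negligible by (10). Every other ordering has exactly one index $i_T$ with $J_{i_T}=T\in\mathcal M$, because members of $\mathcal M$ are not nested. The orderings associated with $T$ form the region $\Omega_T$ where the variances in $T$ exceed all the others, including $u_0$.

**Domination.** On $\Omega_T$, write $u_j=\sigma_\star^2v_j$ for $j\notin T$, with $v_0=t^2$. We have $i_0\le i_T<i_1$. The hypothesis of (8) holds with $L=N_\star$ except at $i_T$, where the margin $\gamma$ is missing. Using (7), we obtain
$$
\frac{F(u)e^{-Q/2}}{\sigma_\star^{N_\star-n}}\le C\Big[\Big(\frac{r_{i_T}}{r_1}\Big)^{\gamma}r_{i_0}^{1-N_\star}e^{-c/r_{i_0}^2}\Big]\Big[\Big(\frac{r_{p+1}}{r_{i_T+1}}\Big)^{\gamma}\Big(\frac{r_{i_1}}{\sigma_\star}\Big)^{N_\star-n}e^{-c\sigma_\star^2/r_{i_1}^2}\Big].
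$$
The first bracket depends only on $u_T$ and is integrable because $N_\star>1$. The second depends only on $v$. It is integrable because $N_\star<n$, or, in the known variance model, because $r_{i_1}=\sigma_\star$.

**Pointwise limit.** For fixed $(u_T,v)$, the indicator of $\Omega_T$ tends to one. By (5),
$$
\sigma_\star^{-2\omega(T)-2a_2-1}q(u)\longrightarrow q_T(u_T)\;v_0^{a_2+1/2}\prod_g\prod_{j\in g\setminus T}v_j^{c_g}\prod_{g\text{ inactive}}V_g^{a_G-p_gc_g},
$$
where $q_T>0$ and $V_g=\sum_{j\in g}v_j$. Up to a constant, the factor involving $v$ is the mixing measure of $\Lambda_T$.

Let $f_v$ denote the centered normal density with variance $v$. The joint density of $(h,y)$ given $u$ is
$$
\sigma_\star^{|T|-n}\prod_{j\in T}f_{u_j}(b_j^\star+\sigma_\star h_j)\prod_{j\notin T}f_{v_j}(h_j)\prod_{i=1}^nf_{t^2}\{(z-Xh)_i\}.
$$
The first product is bounded in $h$ and converges to $\prod_{j\in T}f_{u_j}(b_j^\star)$. The remaining products are integrable in $h$, since $X_T$ has independent columns.

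We apply dominated convergence first in $h$ and then in $(u_T,v)$. The unnormalized posterior on $\Omega_T$, divided by $\sigma_\star^{N_\star-n}$, converges in $L^1$. Its limit is a function of $u_T$ times a function of $(h,v)$. Integrating out $u_T$ gives the finite positive weight $w_T$, which does not involve $z$. Summing over $T$ proves the theorem, jointly with $(u_T,v)$. ∎

#### Proof of Corollary 2

For (a), Theorem 1 of Aguilar et al. (2025) states that $\kappa_i\to0$ in posterior probability for $i\in S$. Equivalently, $u_i\to\infty$. Let $j\notin S$ belong to the group of such an index. Given the other variances, $u_j$ has Lebesgue density proportional to
$$
u^{c_g-1}(1+u)^{-1/2}e^{-y_j^2/\{2(1+u)\}}\,\psi(u).
$$
Here $\psi$ collects the powers of sums in (5), divided by their values at $u_j=0$. It tends to one uniformly on bounded sets as $u_i\to\infty$. For $c_g\ge1/2$, the factor in front of $\psi$ is integrable at zero but not at infinity. The posterior probability of any bounded interval therefore tends to zero.

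For the other parts, divide the data by $M$. This gives the known variance model with $\sigma_\star=1/M$, and $z_j=y_j$ outside $S$. The minimization in the proof of Corollary 1 identifies $T\cap g$ for $T\in\mathcal M$:

- In an active group it is $S\cap g$ if $c_g<1/2$, and $g$ if $c_g>1/2$.
- In an inactive group with $a_G<\bar a_g$ it is empty.
- In an inactive group with $a_G>\bar a_g$ it is any singleton if $c_g<1/2$, and $g$ if $c_g>1/2$.

Theorem 2 applies, and the weights $w_T$ are equal by symmetry. In its joint limit, $\kappa_j=0$ for $j\in T$ and $\kappa_j=1/(1+v_j)$ otherwise. Transforming $v^{c_g-1}f_{1+v}(y_j)\,dv$ gives (3). In (d), the singleton $\{j\}$ has weight proportional to $\prod_{l\in g,\,l\ne j}m_g(y_l)$, and hence to $1/m_g(y_j)$. ∎

### A.2 Gaussian designs

From now on, constants depend only on $A$. Let $\Pi_0$ be the prior measure of $(b,\sigma)$ with $\pi$ replaced by one. Put
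$$
\ell=\sigma^{-n}e^{-\|y-Xb\|^2/(2\sigma^2)},\qquad \Delta^2=\sigma^2+\|b-b^\star\|^2 .
$$
Averaging over the design and the noise gives
$$
\mathbb E\,\ell=\{\sigma^2+\sigma_\star^2+(b-b^\star)'\Sigma_x(b-b^\star)\}^{-n/2}\le A^{n/2}\max(\sigma_\star,\Delta)^{-n}. \tag{11}
$$
Integrating this kernel is the potential-theoretic method for random projections of measures (Hunt and Kaloshin, 1997). We also use the bound $\Pr(\chi_n^2>2n+3x)\le e^{-x}$, which follows from Lemma 1 of Laurent and Massart (2000).

The main step is to compare prior masses at two scales, uniformly over their center. We begin with a Dirichlet bound.

**Lemma 2.** *Let $w$ be a Dirichlet vector with shapes $\alpha_i\le A$ and total shape $\alpha_+$. Let $(k_i)_{i\in I}$ be positive integers with sum $k$. Then*
$$
\Pr\{w_i\ge k_i/(2k)\text{ for all }i\in I\}\ge e^{-C(k+\alpha_+)}\prod_{i\in I}\min(\alpha_i,1).
$$

*Proof.* Represent $w$ by normalized independent gamma variables $Y_i$, and put $M=\max(1,4\alpha_+/k)$. By Markov's inequality, the variables outside $I$ sum to at most $Mk/2$ with probability at least $1/2$. For $i\in I$,
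$$
\Pr(Mk_i\le Y_i\le\tfrac32Mk_i)\ge e^{-3Mk_i/2}\log(3/2)/\Gamma(\alpha_i).
$$
On these events the total is at most $2Mk$. Since $1/\Gamma(\alpha_i)\ge\min(\alpha_i,1)/C$, multiplying the bounds proves the claim. ∎

For a vector $b^\circ$ supported on $T$, define
$$
W(\delta)=\int\exp\Big\{-\frac{\sigma^2+\|b-b^\circ\|^2}{2\delta}\Big\}\,d\Pi_0 .
$$
For $m\ge4N_T$, let $W_m(\delta)$ be the same integral restricted to $\sigma^2\ge m\delta$.

**Proposition 1 (Comparison across scales).** *Under (4), for every such $b^\circ$ and all $0<\delta\le\delta'$,*
$$
W(\delta')\le e^{H_T+Cm}\,(\delta'/\delta)^{N_T/2}\,W_m(\delta).
$$

*Proof.* Let $k=|T|$. Integrating out $b$ gives
$$
W(\delta)=\int q(u)\,e^{-u_0/(2\delta)}\prod_{j\ge1}\xi_j(u_j,\delta),\qquad
\xi_j(u,\delta)=\Big(1+\frac u\delta\Big)^{-1/2}\exp\Big\{-\frac{(b_j^\circ)^2}{2(u+\delta)}\Big\}.
$$
Consider the increasing event
$$
\mathcal E=\{u_0\ge m\delta',\ u_j\ge\delta'\text{ for all }j\in T\}.
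$$
We first show that $\mathcal E$ carries a fraction at least $e^{-H_T-Cm}$ of $W(\delta')$.

**Reduction to $b^\circ=0$.** Let $P_0$ be the probability distribution proportional to the integrand of $W(\delta')$ at $b^\circ=0$. Apart from factors involving single coordinates, its density is
$$
(u_0+U)^{-a_1-a_2}\,U^{a_1-Ga_G}\prod_gU_g^{a_G-p_gc_g}. \tag{12}
$$
By (4), all these exponents are nonpositive. Thus all mixed second derivatives of the log density are nonnegative.

For a positive smooth density on a product of intervals with this property, bounded increasing functions have nonnegative covariance. This is the FKG inequality for totally positive densities (Fortuin et al., 1971; Karlin and Rinott, 1980). A general $b^\circ$ multiplies the integrand by a bounded increasing function of $u$. The fraction carried by $\mathcal E$ is therefore at least $P_0(\mathcal E)$.

**The probability of $\mathcal E$.** By homogeneity we may take $\delta'=1$. The normalizing constant of $P_0$ is at most $\int_0^\infty e^{-\sigma^2/2}d\sigma$. Restrict to
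$$
\sigma^2\in[m,4m],\qquad \tau^2\in[1,2],\qquad \phi_g\ge\frac{k_g}{2k},\qquad \varphi_{gl}\ge\frac1{2k_g}\ \text{ for }(g,l)\in T .
$$
This set lies in $\mathcal E$ because $m\ge4k$. On it,
$$
e^{-u_0/2}\prod_{j\ge1}(1+u_j)^{-1/2}\ge e^{-(u_0+U)/2}\ge e^{-6m}.
$$
The numbers $a_1$, $a_2$, $Ga_G$ and $\sum_{g\text{ active}}p_gc_g$ are all at most $CN_T$. Also,
$$
\Pr(1\le\tau^2\le2)\ge\frac{3^{-a_1-a_2}}{2B(1/A,1/A)} .
$$
Applying Lemma 2 across groups and within each active group now gives $P_0(\mathcal E)\ge e^{-H_T-Cm}$.

**Change of scale.** Put $\lambda=\delta/\delta'$. Define $\tilde u_j=2u_j$ for $j\in T$, and $\tilde u_j=\lambda u_j$ for the other indices, including $0$. For $j\notin T$, we have $\xi_j(\tilde u_j,\delta)=\xi_j(u_j,\delta')$, and the exponential factor in $u_0$ is preserved in the same way. For $j\in T$ and $u\in\mathcal E$, we have $u_j+\delta'\le2u_j+\delta\le2(u_j+\delta')$. Hence
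$$
\xi_j(\tilde u_j,\delta)\ge(\lambda/2)^{1/2}\,\xi_j(u_j,\delta').
$$

To compare the priors, first double every coordinate, which multiplies $q$ by $\sqrt2$. Then multiply the coordinates outside $T$ by $\lambda/2$. The noise contributes the factor $(\lambda/2)^{a_2+1/2}$. An inactive group contributes $(\lambda/2)^{a_G}$, and a null coordinate in an active group contributes $(\lambda/2)^{c_g}$. The remaining factors in (12) can only increase. Therefore
$$
q(\tilde u)\ge(\lambda/2)^{\omega(T)+a_2+1/2}q(u).
$$
The map preserves the reference measure and sends $\mathcal E$ into $\{\tilde u_0\ge m\delta\}$. It follows that $W_m(\delta)\ge(\lambda/2)^{N_T/2}P_0(\mathcal E)W(\delta')$. ∎

#### Proof of Theorem 3

Let $b^\circ$ equal $b^\star$ on $T$ and zero elsewhere. Set $m=A(4n+6x)$ and $\delta=\eta^2/m$.

**Integrated likelihood.** With probability at least $1-e^{-x}$, we have $\|y-Xb^\circ\|^2\le m\eta^2/2$. For each fixed $b$, the inequality
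$$
\|X(b-b^\circ)\|^2\le m\|b-b^\circ\|^2/2
$$
fails with probability at most $e^{-x}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-x}$ it holds on a set carrying half of $W_m(\delta)$. On that set $\sigma\ge\eta$, so
$$
\frac{\|y-Xb\|^2}{2\sigma^2}\le\frac m2+\frac{\|b-b^\circ\|^2}{2\delta}.
$$
Since $\log r\le r^2/2$ and $\eta\le1$, we also have $\pi(\sigma)\sigma^{-n}\ge A^{-1}\eta^{-n}e^{-\sigma^2/(2\delta)}$. Consequently,
$$
\int\ell\,d\Pi\ge e^{-Cm}\eta^{-n}W_m(\delta). \tag{13}
$$

**Mass outside the neighborhood.** For $r\ge\eta$, the condition $\Delta\le r$ implies $\sigma^2+\|b-b^\circ\|^2\le4r^2$. Proposition 1 gives
$$
\Pi_0(\Delta\le r)\le e^{2m}W(r^2/m)\le e^{H_T+Cm}(r/\eta)^{N_T}W_m(\delta).
$$
By (11),
$$
\begin{aligned}
\mathbb E\int_{\Delta>\rho}\ell\,d\Pi&\le A^{1+n/2}\int_\rho^\infty nr^{-n-1}\,\Pi_0(\Delta\le r)\,dr\\
&\le\frac{n}{n-N_T}\,e^{H_T+Cm}\,\eta^{-N_T}\rho^{N_T-n}\,W_m(\delta).
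\end{aligned}
$$
With probability at least $1-e^{-x}$, the integral is at most $e^x$ times this bound. Dividing by (13) proves the theorem. ∎

#### Proof of Theorem 4

Let $\mathcal F=\{\min_{j\in S}|b_j|\ge1/(2\sqrt k)\}$.

**Prior mass.** We claim that, for all $r>0$,
$$
\Pi_0(\mathcal F,\ \Delta\le r)\le e^{-H_S+Cn\log n}\,r^{N_S}. \tag{14}
$$
Given $u$, this event requires $u_0\le r^2$ and has probability at most
$$
\prod_{j\in S}\frac{2r\,e^{-1/(8ku_j)}}{\sqrt{2\pi u_j}}\ \times\ e^{1/2}\prod_{j\notin S}\Big(1+\frac{u_j}{r^2}\Big)^{-1/2}.
$$
The first factor bounds the normal densities on $\mathcal F$. The second follows from $\mathbf 1\{\|b_{S^c}\|\le r\}\le\exp\{1/2-\|b_{S^c}\|^2/(2r^2)\}$. For an inactive group, we bound its part of the product by $(1+U_g/r^2)^{-1/2}$ and integrate out $\varphi_g$.

The first two factors of (12) have product at most $U^{-a_2-Ga_G}$. We bound $U$ below by the geometric mean of the $u_j$ over $S$, and each active $U_g$ by the geometric mean over $S\cap g$. The integral then factorizes.

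The noise contributes at most $2r^{2a_2+1}$. An inactive group, with $\alpha=a_G$, or a null coordinate of an active group, with $\alpha=c_g$, contributes
$$
\frac1{\Gamma(\alpha)}\int_0^\infty v^{\alpha-1}\Big(1+\frac v{r^2}\Big)^{-1/2}dv=\frac{\Gamma(1/2-\alpha)}{\Gamma(1/2)}\,r^{2\alpha}\le(Cr^2)^\alpha,
$$
because $\alpha\le1/4$. A coordinate $j\in S\cap g$ contributes at most
$$
Cr\,\frac{\Gamma(\nu_j)(8k)^{\nu_j}}{\Gamma(c_g)},\qquad
\nu_j=\frac12-c_g+\frac{p_gc_g-a_G}{k_g}+\frac{a_2+Ga_G}{k}.
$$
Here $\nu_j\ge1/4$ and $\sum_j\nu_j=(N_S-1)/2$. The remaining constant is
$$
\frac{\Gamma(Ga_G)}{2B(a_1,a_2)\Gamma(a_G)^s}\prod_{g\text{ active}}\Gamma(p_gc_g).
$$
After expanding the beta function, the arguments of all gamma functions in the numerators are bounded below and have sum $O(n)$. Their product is at most $e^{Cn\log n}$. The factors $1/\Gamma(a_G)\le Ca_G$ and $1/\Gamma(c_g)\le Cc_g$ supply $e^{-H_S}$. This proves (14).

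**Posterior mass.** As in the preceding proof, (11) and (14) imply, with probability at least $1-e^{-x}$,
$$
\int_{\mathcal F}\ell\,d\Pi\le\frac n{n-N_S}\,e^{x-H_S+Cn\log n}\,\sigma_\star^{N_S-n}.
$$

For the denominator, consider the prior event $1\le\sigma\le2$, $1\le\tau^2\le2$ and $\|b\|\le4$. It has probability at least $e^{-Cn}$, since $\mathbb E(\|b\|^2\mid\sigma,\tau)\le8$ on this range of scales. For each $b$ in the event, $\|y-Xb\|^2\le26A(2n+3x)$ with probability at least $1-e^{-x}$. With probability at least $1-2e^{-x}$, this holds on half of its prior mass. Then $\int\ell\,d\Pi\ge e^{-C(n+x)}$, and the theorem follows. ∎
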